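# Algebraic Connectivity and the Noise Gain of a Fractional-Power Formation Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the accuracy of the fractional-power formation controller of Dutta, Qian, Sun and Pack depends on the communication network. We consider $n$ unmanned aerial vehicles (UAVs) and a target on a fixed, connected, undirected graph with weights in $[0,1]$. Positions and velocities are measured with bounded errors, while accelerations are shared and realized exactly. The error dynamics of the linear controller does not depend on the graph, but fractional powers change this. For any fixed positive gains and any fixed power parameter $-\frac12<\tau<0$, the worst ratio of steady-state error to noise level, over graphs with algebraic connectivity at least $\lambda$, lies between $c\exp(c\chi)$ and $C\exp(C\chi)$, where $\chi=\min\{n,\ln((n+1)/\lambda)\}$. The worst-case accuracy thus deteriorates as a power of $(n+1)/\lambda$ and saturates at a level exponential in $n$. The upper bound also gives a settling-time bound independent of the weights. The lower bound comes from a cascade of subharmonic resonances. For distance-dependent weights, with all agents strictly within range in the desired formation, we obtain local bounds independent of the team size.

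## 1 Introduction

Surrounding a mobile target with a team of UAVs is a standard task in cooperative control. In one family of solutions, every vehicle adds its neighbors' accelerations to a proportional-derivative consensus term [2], [3]. Dutta, Qian, Sun and Pack [1] placed fractional powers on the proportional and derivative terms, and compared the resulting controllers through the algebraic connectivity along their trajectories. For the linear controller, however, the Laplacian cancels from the error dynamics, so a barely connected team performs exactly like a fully connected one. This leads to the question studied here: *once the powers are fractional, how much does the algebraic connectivity matter?*

Fractional powers are a classical way to obtain finite-time stability [4] and finite-time consensus [5], [6]. Homogeneity then yields input-to-state stability for each individual system [7]; see [8] for a consensus application. Such arguments do not show how the gain varies from one network to another. The convergence argument in [1] treats the coupling as a small residual for powers close to one, and we do not use it. Recently, [9] obtained a graph-independent settling time for a first-order protocol in which every agent feeds back its own tracking error. The controller of [1] has only differences between neighbors at its disposal.

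Scaling laws for linear networks are well developed. They cover coherence [10], loss of stability in large networks [11], and exponential amplification along unidirectional vehicle strings [12]. The effect found here is of a different kind, since the links are bidirectional and the effect disappears for the linear law. We know of no earlier upper bound uniform in the weights, and no lower bound, for the noise gain of this controller.

This work gives both bounds on fixed graphs, and they match up to the constants in the exponent. The upper bound contracts the heaviest links in stages, in the spirit of weight-independent estimates for least squares [13], [14]. Its main ingredient is a bound on the force across a cut by a maximal function of the dissipation. The lower bound uses long paths to imitate undamped springs, and connects the resulting oscillators as frequency dividers. Gain in passive networks [15], frequency-dividing cascades [16], and graded oscillator chains [17] are known in other settings. Here they must be built from identical damped links, with estimates uniform in the number of stages.

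Section 2 formulates the problem. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 treats distance-dependent weights and discusses the scope of the results. Section 6 concludes.

## 2 Problem Description

### 2.1 Communication graph

The agents are numbered $0,1,\dots,n$, and agent $0$ is the target. The graph is connected and has weights $a_{ij}=a_{ji}\in[0,1]$, which are constant until Section 5. Let $\lambda_2$ be the second smallest eigenvalue of its Laplacian, and put $\Lambda=(n+1)/\lambda_2$. The Rayleigh quotient of the centered indicator of a set $U$ gives

$$\sum_{i\in U,\ j\notin U}a_{ij}\ \ge\ \frac{|U|\,(n+1-|U|)}{\Lambda}. \tag{1}$$

In particular, $\Lambda\ge1$ and every weighted degree is at least $n/\Lambda$.

### 2.2 Problem formulation

Fix $k_1,k_2>0$ and $-\frac12<\tau<0$, and set

$$\alpha=1+2\tau,\qquad b=1+\tau,\qquad \beta=\alpha/b,\qquad q=1+\beta .$$

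Then $0<\alpha<\beta<1$, $1+\alpha=2b$ and $2-\beta=1/b$. Throughout, $c$ and $C$ denote positive constants that depend only on $k_1,k_2,\tau$ and may change from line to line. Write $[x]^\alpha=\operatorname{sign}(x)|x|^\alpha$ and

$$F(x,v)=k_1[x]^\alpha+k_2[v]^\beta,\qquad \rho(x,v)=|x|^b+|v| .$$

The function $\rho$ is subadditive, and

$$|F(x+x',v+v')-F(x,v)|\le C(|x'|^\alpha+|v'|^\beta)\le C\rho(x',v')^\beta. \tag{2}$$

As in [1], UAV $i$ obeys $\ddot{\mathbf p}_i=M_i\mathbf u_i$, where $M_i$ is invertible at nonzero speed. Its formation error is $\mathbf x_i=\mathbf p_i-\mathbf p_0-\mathbf P_i$, where $\mathbf P_i$ is its desired offset from the target, and $\mathbf x_0=0$. With position and velocity measurement errors $\boldsymbol\mu_i,\boldsymbol\nu_i$, the controller of [1] is

$$M_i\mathbf u_i=\frac{1}{\sum_ja_{ij}}\sum_ja_{ij}\big(\ddot{\mathbf p}_j-F(\mathbf x_i-\mathbf x_j+\boldsymbol\mu_i-\boldsymbol\mu_j,\ \dot{\mathbf x}_i-\dot{\mathbf x}_j+\boldsymbol\nu_i-\boldsymbol\nu_j)\big),$$

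where $F$ acts on each coordinate separately. As in the analysis of [1], speeds are assumed nonzero, and accelerations are shared and realized exactly, without saturation. Each coordinate then satisfies

$$\sum_ja_{ij}\big(\ddot x_i-\ddot x_j+F(x_i-x_j+\mu_i-\mu_j,\ \dot x_i-\dot x_j+\nu_i-\nu_j)\big)=0 \tag{3}$$

for $i=1,\dots,n$. Summing these equations shows that (3) also holds for $i=0$.

The noise has *level* $\varepsilon$ if it is measurable and $\rho(\mu_i,\nu_i)\le\varepsilon$ for all agents, coordinates and times. Solutions exist for all $t\ge0$, because $F$ is continuous and grows sublinearly. We do not assume that they are unique. Let $\mathcal E(t)$ be the maximum of $\rho(x_i,\dot x_i)$ over UAVs and coordinates.

Our objective is to estimate the worst-case noise gain

$$\Gamma(n,\lambda)=\sup\ \limsup_{t\to\infty}\ \mathcal E(t)/\varepsilon,\qquad 0<\lambda\le n+1 .$$

The supremum is over graphs with $\lambda_2\ge\lambda$, noise of any level $\varepsilon>0$, and all solutions.

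For comparison, let $\tau=0$. The grounded Laplacian is invertible, so (3) reduces to

$$\ddot x_i+k_2(\dot x_i+\nu_i-\nu_0)+k_1(x_i+\mu_i-\mu_0)=0 .$$

The gain of the linear controller therefore depends on neither $n$ nor the graph.

## 3 Accuracy of the Formation Controller

**Theorem 1.** *There is a constant $C_1=C_1(k_1,k_2,\tau)$ with the following property. On any fixed connected graph with weights in $[0,1]$, put $K=C_1\exp(C_1\min\{n,\ln\Lambda\})$. Every solution with noise of level $\varepsilon\ge0$ satisfies*

$$\mathcal E(t)\le K\max\{\mathcal E(0),\varepsilon\}\ \ \text{for } t\ge0,\qquad \mathcal E(t)\le K\varepsilon\ \ \text{for } t\ge K\,\mathcal E(0)^{1-\beta}. \tag{4}$$

*In particular, without noise the formation is reached within time $C^n\mathcal E(0)^{1-\beta}$, however small $\lambda_2$ is.*

**Proof.** We work with one coordinate, and use a form of the dynamics that is preserved when links are contracted.

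Consider a connected loopless multigraph with oriented links $e$ and positive weights $a_e$. A *tension* is the vector of differences, across the links, of a function on the vertices. Let $y(t)$ be the tension of $x(t)$, and suppose that

$$\sum_ea_e\big(\ddot y_e+F(y_e,\dot y_e)-f_e\big)\zeta_e=0\ \ \text{for every tension }\zeta,\qquad |f_e(t)|\le d(t)^\beta. \tag{5}$$

By (2), Equation (3) has this form with $d=C\varepsilon$. Until the last step, we assume instead that $d\in L^q(0,\infty)$.

Put $S=\sum_ea_e$ and $\langle g\rangle=S^{-1}\sum_ea_eg_e$. Define

$$Z=\max_{i,j}\rho(x_i-x_j,\dot x_i-\dot x_j),\qquad H=\Big\langle \frac{\dot y^2}{2}+\frac{k_1|y|^{2b}}{2b}\Big\rangle,\qquad \Phi(g)=\sup_{t\ge0}g^2+\int_0^\infty g^q\,dt ,$$

where $\Phi$ is applied to nonnegative functions of time. The energy $H$ is comparable to $\langle\rho(y,\dot y)^2\rangle$. Since $1<q<2$, we have $\Phi(\kappa g)\le\kappa^2\Phi(g)$ for $\kappa\ge1$, and $\Phi(g_1+\dots+g_\ell)\le\ell\sum_i\Phi(g_i)$.

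The next lemma holds with constants independent of the multigraph.

**Lemma 1.** *Let $I=H(0)+\int_0^\infty d^q\,dt$.*

*(a) If the links joining $i$ and $j$ have total weight at least $S/\kappa$, then*
$$\Phi\big(\rho(x_i-x_j,\dot x_i-\dot x_j)\big)\le C\kappa^{q/\beta}I .$$

*(b) If $\Phi(Z)<\infty$, then $\Phi(\sqrt H)\le C\,I^{\beta/2}\,\Phi(Z)^{1-\beta/2}$.*

*Proof of Lemma 1.* Put $V=\langle|\dot y|^q\rangle^{1/q}$. Taking $\zeta=\dot y$ in (5) gives

$$\dot H\le-k_2V^q+d^\beta V\le-\tfrac12k_2V^q+Cd^q .$$

Hence $\sup H+\int V^q\le CI$. Define

$$V^*(t)=\sup_{T>0}\frac1T\int_t^{t+T}(V+d)\,ds\ \ge\ V(t).$$

The Hardy–Littlewood maximal operator is bounded on $L^q$ for $q>1$, so $\int (V^*)^q\le CI$.

Fix a time $t$ and a threshold $\theta$, and let $U=\{i:x_i(t)>\theta\}$. Orient the links of the cut $\partial U$ so that $y_e(t)>0$ on each of them. The indicator $\zeta$ of $\partial U$ is then a tension. For $t\le s\le t+T$, Jensen's inequality gives $\langle|y(s)-y(t)|^\alpha\rangle\le(TV^*(t))^\alpha$. Equation (5) at time $s$ therefore implies

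$$k_1\langle\zeta|y(t)|^\alpha\rangle\le-\langle\zeta\ddot y(s)\rangle+k_2V(s)^\beta+d(s)^\beta+C\,(TV^*(t))^\alpha .$$

Average this inequality against the symmetric tent function on $[t,t+T]$ with integral one. The tent has height $2/T$ and slopes $\pm4/T^2$. After integrating the acceleration term by parts, the right side is at most

$$C\big(V^*/T+(V^*)^\beta+(TV^*)^\alpha\big).$$

Choose $T=V^*(t)^{1-\beta}$; the cases $V^*(t)=0$ and $V^*(t)=\infty$ are immediate. Since $(2-\beta)\alpha=\beta$, we obtain

$$\sum_{e\in\partial U}a_e|y_e(t)|^\alpha\le CS\,V^*(t)^\beta. \tag{6}$$

For (a), a threshold separating $i$ from $j$ gives $|x_i-x_j|^\alpha\le C\kappa(V^*)^\beta$. We also have $|\dot x_i-\dot x_j|^q\le\kappa V^q$ and $\rho(x_i-x_j,\dot x_i-\dot x_j)^2\le C\kappa H$. These three bounds prove (a).

For (b), integrate (6) over $\theta$ between the smallest and largest $x_i(t)$. This interval has length at most $Z^{2-\beta}$, so $\langle|y|^{2b}\rangle\le C(V^*)^\beta Z^{2-\beta}$. Moreover, $\langle\dot y^2\rangle\le V^qZ^{1-\beta}\le V^\beta Z^{2-\beta}$. Thus $H\le C(V^*)^\beta Z^{2-\beta}$, and Hölder's inequality bounds $\int H^{q/2}$ as required. The supremum is covered by $\sup H\le C\min\{I,\Phi(Z)\}$. $\square$

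We return to the original graph and put $I_0=Z(0)^2+\int_0^\infty d^q\,dt$.

*Step 1: $\Phi(Z)\le C^nI_0$.* We grow a forest $\mathcal F$ of links, starting from the empty one. Set

$$Z_{\mathcal F}=\sum_{e\in\mathcal F}\rho(y_e,\dot y_e),\qquad B_{\mathcal F}=I_0+\Phi(Z_{\mathcal F}).$$

Suppose that $\mathcal F$ is not yet a spanning tree and that $B_{\mathcal F}<\infty$. In the inner product $\sum_ea_e\zeta_e\zeta_e'$, write $y=z+h$, where $z$ is the orthogonal projection of $y$ onto the tensions vanishing on $\mathcal F$. Then $h=\sum_{e\in\mathcal F}y_eh^{(e)}$, where $h^{(e)}$ is the unique tension of least norm that equals $1$ on $e$ and $0$ on the rest of $\mathcal F$.

Truncate the vertex function of $h^{(e)}$ to the interval between its values at the two ends of $e$. This preserves the constraints and does not increase the norm. By uniqueness, all entries of $h^{(e)}$ lie in $[-1,1]$. Consequently,

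$$\rho(h_e,\dot h_e)\le Z_{\mathcal F}\quad\text{on every link } e. \tag{7}$$

Contract the links of $\mathcal F$ and delete the loops. The tensions of the resulting multigraph are exactly the tensions vanishing on $\mathcal F$, and $\ddot h$ is orthogonal to all of them. By (2) and (7), $z$ satisfies (5) on this multigraph, with $d$ replaced by $C(d+Z_{\mathcal F})$. The corresponding quantity $I$ in Lemma 1 is at most $CB_{\mathcal F}$.

List the adjacent pairs of the contracted multigraph by their total weights $w_1\ge w_2\ge\cdots$, with sum $S'$. Since $\sum_j1/(2j^2)<1$, some $j$ satisfies $w_j\ge S'/(2j^2)$. Take a spanning forest of the simple graph formed by the first $j$ pairs, and let $\ell\ge1$ be its number of pairs. Then $j\le\ell(\ell+1)/2\le\ell^2$, so each of these $\ell$ pairs has weight at least $S'/(2\ell^4)$.

Add one original link from each of the $\ell$ pairs to $\mathcal F$. The result is a forest $\mathcal F'$, and (7) gives

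$$Z_{\mathcal F'}\le(\ell+1)Z_{\mathcal F}+\sum_{e\in\mathcal F'\setminus\mathcal F}\rho(z_e,\dot z_e).$$

Lemma 1(a), with $\kappa=2\ell^4$, yields $B_{\mathcal F'}\le C\ell^{C}B_{\mathcal F}$. After enlarging $C$, this is at most $C^{\ell}B_{\mathcal F}$. The process ends at a spanning tree, for which $Z\le Z_{\mathcal F}$. The numbers $\ell$ add up to $n$, which proves Step 1.

*Step 2: $\Phi(Z)\le C\Lambda^{12/\beta}I_0$.* We first record a strict Lyapunov function for the scalar equation $\ddot\xi+F(\xi,\dot\xi)=f$, using the standard cross-term construction (see [18]). With $v=\dot\xi$, let

$$h_0=\frac{v^2}2+\frac{k_1|\xi|^{2b}}{2b},\qquad r=\frac{3-\beta}{2},\qquad W=(h_0^{\,r}+c_0\xi v)^{1/r}.$$

For small $c_0>0$, the function $W$ is comparable to $\rho^2$. It is $C^1$, with $|W_\xi|\le C\rho^\beta$ and $|W_v|\le C\rho$. When $f=0$, the derivative of $W^r$ is at most

$$-cv^2+c_0\big(v^2-k_1|\xi|^{2b}+k_2|\xi||v|^\beta\big).$$

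Since $1/(2b)+\beta/2=1$, Young's inequality bounds this by $-c\rho^2$ once $c_0$ is fixed small enough. For general $f$, it follows that

$$\dot W\le-c\rho^q+C\rho|f|\le-c\rho^q+C|f|^{q/\beta}. \tag{8}$$

Now put $\pi_{ij}=a_{ij}/\sum_ka_{ik}\le\Lambda/n$, $\bar x_i=\sum_j\pi_{ij}x_j$ and $\xi_i=x_i-\bar x_i$. Integrating (1) over threshold sets gives $\sum_{j<k}|x_j-x_k|\le\Lambda S\langle|y|\rangle$. Since $S\le n^2$, for all $i,i'$ we have

$$\sum_j\pi_{ij}|x_j-\bar x_{i'}|\le\sum_{j,k}\pi_{ij}\pi_{i'k}|x_j-x_k|\le2\Lambda^3\langle|y|\rangle . \tag{9}$$

The same estimate holds for velocities. Also $\langle|y|\rangle^b+\langle|\dot y|\rangle\le C\sqrt H$, because $2b>1$.

Apply (5) to the tension of the indicator of vertex $i$. By (2), (9) and Jensen's inequality,

$$|\ddot\xi_i+F(\xi_i,\dot\xi_i)|\le C(d+\Lambda^3\sqrt H)^\beta .$$

Let $Z_1=\max_i\rho(\xi_i,\dot\xi_i)$. The function $\max_iW(\xi_i,\dot\xi_i)$ is locally absolutely continuous and comparable to $Z_1^2$. By (8), its derivative is almost everywhere at most $-cZ_1^q+C(d+\Lambda^3\sqrt H)^q$. Moreover, (9) gives $Z\le2Z_1+C\Lambda^3\sqrt H$. Integration and Lemma 1(b) now yield

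$$\Phi(Z)\le CI_0+C\Lambda^6\Phi(\sqrt H)\le CI_0+C\Lambda^6I_0^{\beta/2}\Phi(Z)^{1-\beta/2}.$$

Since $\Phi(Z)$ is finite by Step 1, this proves Step 2.

*Step 3: bounded noise.* Let $K_0\ge1$ be the smaller of the two factors in Steps 1 and 2. A solution of (5) on $[s,t]$ can be continued beyond $t$ with $f=0$. Therefore

$$Z(t)^2+\int_s^tZ^q\le K_0\Big(Z(s)^2+\int_s^td^q\Big). \tag{10}$$

Take $d=C\varepsilon$ and $z_*=(2K_0)^{1/q}d$. On any interval $[s,t]$ on which $Z\ge z_*$, Equation (10) gives

$$Z(t)^2+\tfrac12\int_s^tZ^q\le K_0Z(s)^2 .$$

Let $T\le\infty$ be the first time at which $Z\le z_*$. Before $T$ we have $Z\le\sqrt{K_0}\,Z(0)$. After $T$ we have $Z\le\sqrt{K_0}\,z_*$, as is seen by starting from the most recent time at which $Z\le z_*$.

For $s<T$, the positive function $P(s)=\int_s^TZ^q$ satisfies $P\le2K_0Z^2$. Hence $\dot P\le-(P/2K_0)^{q/2}$, and integration gives

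$$T\le\frac{4K_0}{1-\beta}\,Z(0)^{1-\beta}.$$

Finally, $\max_i\rho(x_i,\dot x_i)\le Z\le2\max_i\rho(x_i,\dot x_i)$. Applying these bounds to both coordinates proves (4). $\blacksquare$

## 4 The Cost of Low Connectivity

The dependence on $n$ and $\Lambda$ in Theorem 1 cannot be removed, even by strong damping.

**Theorem 2.** *There is a constant $c_1=c_1(k_1,k_2,\tau)>0$ with the following property. Let $n\ge1$, $0<\lambda\le n+1$ and $\varepsilon>0$, and put $\chi=\min\{n,\ln((n+1)/\lambda)\}$. There exist a fixed graph with weights in $[0,1]$ and $\lambda_2\ge\lambda$, continuous periodic position noise of level $\varepsilon$, and a periodic solution with*

$$\max_t\mathcal E(t)\ge c_1\exp(c_1\chi)\,\varepsilon .$$

*No velocity noise is needed. Together with Theorem 1, this gives*

$$c_1\exp(c_1\chi)\ \le\ \Gamma(n,\lambda)\ \le\ C_1\exp(C_1\chi).$$

The mechanism is as follows. A path of $L$ equal links, stretched uniformly, has inertia, damping and stiffness proportional to $L^{-1}$, $L^{-\beta}$ and $L^{-\alpha}$. For the linear controller these three factors coincide. For fractional powers the stiffness dominates, so a long path acts as an almost undamped spring.

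**Proof.** All motion takes place in one coordinate. Let $w$ solve $w''=-[w]^\alpha$ with $w(0)=0$, $w'(0)>0$ and least period $2\pi$. Such a solution exists because the period is proportional to the amplitude raised to the power $|\tau|$. The function $w$ is $C^2$, odd, and positive on $(0,\pi)$, and it satisfies $w(\pi-\theta)=w(\theta)$. Put $g=[w]^\alpha$. The quantity $E_0=b\,w'^2+|w|^{2b}$ is a positive constant.

The next lemma shows that this oscillation couples to a faster copy of itself.

**Lemma 2.** *For all sufficiently large odd $N$,*
$$\gamma:=\frac1{2\pi}\int_0^{2\pi}g(\theta)g(N\theta)\,d\theta>0 .$$

*Proof of Lemma 2.* Use symmetry and the identity $g(N\theta)=-N^{-2}\frac{d^2}{d\theta^2}w(N\theta)$, and integrate by parts twice. The boundary terms vanish, and we obtain

$$\gamma=\frac{2}{\pi N^2}\int_0^{\pi/2}\big(-g''(\theta)\big)\,w(N\theta)\,d\theta .$$

On $(0,\pi/2]$ we have

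$$0\le-g''=\alpha(1-\alpha)w^{\alpha-2}w'^2+\alpha w^{2\alpha-1}\le C\theta^{\alpha-2}.$$

Also, $-\theta^{2-\alpha}g''(\theta)$ has a positive limit as $\theta\to0$. Substitute $u=N\theta$ and use the dominating function $Cu^{\alpha-2}\min\{u,1\}$. It follows that $N^{1+\alpha}\gamma$ converges to a positive multiple of $\int_0^\infty u^{\alpha-2}w(u)\,du$. This integral is positive, because $u^{\alpha-2}$ is strictly decreasing and $w(u+\pi)=-w(u)$. $\square$

Fix such an $N\ge3$, and define

$$Q(\Delta)=\frac1{2\pi}\int_0^{2\pi}w'(\theta+\Delta)\,g(N\theta)\,d\theta .$$

This function is $C^1$, with $Q(0)=0$ and $Q'(0)=-\gamma$. Fix $r\in(0,1]$ such that

$$|Q(\Delta)/\gamma+\Delta|\le r/3\quad\text{for }|\Delta|\le2r. \tag{11}$$

*Step 1: the cascade.* Let $\eta>0$ be small, and put $\kappa=\eta N^{\alpha/|\tau|}\le\frac12$. Choose an integer $L\ge2$ so large that $\Omega=L^{|\tau|/2}$ satisfies $\Omega^{-\beta}\le\eta^2$. Let $J\ge1$ be the number of stages. All $O(\cdot)$ terms below are uniform in $\eta$, $L$, $J$ and the stage index.

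Let $u_0$ be the target. For $k=1,\dots,J$, add a UAV $u_k$ with three connections:

- a link to the target, of weight $(1-\kappa)\eta^k$;
- a link to $u_{k-1}$, of weight $\kappa\eta^k$;
- a path of $L$ links to the target through $L-1$ new UAVs, each link having weight $L^b\eta^k/k_1$.

For $k=1$, the first two links are merged. The graph has $JL$ UAVs. Dividing all weights by the largest one leaves (3) unchanged.

Write $x_k$ for the error of $u_k$. Give the $j$th UAV on path $k$, counted from the target, the error $(j/L)x_k$. Give the $j$th UAV on the first path the position noise $(j/L)\mu$, for $1\le j\le L$. All other noise is zero. Equation (3) then holds automatically at the interior vertices of every path. At $u_k$ it becomes

$$(1-\kappa)(\ddot x_k+F)+\frac{L^b}{k_1}\Big(\frac{\ddot x_k}{L}+F\Big(\frac{\hat x_k}L,\frac{\dot x_k}L\Big)\Big)+\kappa(\ddot x_k-\ddot x_{k-1}+F)-\kappa\eta(\ddot x_{k+1}-\ddot x_k+F)=0. \tag{12}$$

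Here $\hat x_1=x_1+\mu$ and $\hat x_k=x_k$ for $k>1$. Each abbreviated $F$ is evaluated at the measured differences on the corresponding link. The last term is absent for $k=J$.

Introduce the scaled variables

$$Y_k=N^{k/|\tau|},\qquad t_k=\Omega N^{-k}t,\qquad x_k=(-1)^kY_kX_k(t_k).$$

A prime on a variable of stage $k$ denotes $d/dt_k$. Define $\mu$ by

$$\hat x_1=-Y_1\hat X_1,\qquad [\hat X_1]^\alpha=[X_1]^\alpha-\eta\,g(Nt_1). \tag{13}$$

Once a periodic solution has been found, (13) makes $\mu$ a continuous periodic function of time.

Divide (12) by $(-1)^k\Omega^2Y_k^\alpha$, and suppose that all $X_j$ and $X_j'$ are $O(1)$. The path contributes stiffness $1$, inertia $\Omega^{-2}/k_1$ and damping $(k_2/k_1)\Omega^{-\beta}$. Each abbreviated $F$ contributes $O(\Omega^{\beta-2})$. With the convention $X_0''=-g(Nt_1)$, we obtain

$$X_k''+[X_k]^\alpha+\eta X_{k-1}''=O\big(\eta^2(1+\max_j|X_j''|)\big).$$

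Taking the maximum over $k$ shows that all $X_k''$ are $O(1)$ when $\eta$ is small. Hence

$$f_k:=X_k''+[X_k]^\alpha=-\eta X_{k-1}''+O(\eta^2)=O(\eta). \tag{14}$$

The accelerations are continuous functions of time and state, since their coefficient matrix in (12) is constant and strictly diagonally dominant.

*Step 2: a periodic solution.* Write

$$X_k=A_kw(t_k+\psi_k),\qquad X_k'=A_k^{\,b}\,w'(t_k+\psi_k),$$

and put $\psi_0=0$. For $A_k>0$ this is a local $C^1$ change of variables. Direct differentiation gives

$$A_k'=\frac{A_k^{-\tau}w'(t_k+\psi_k)f_k}{E_0},\qquad \psi_k'=A_k^\tau-1-\frac{A_k^{-b}w(t_k+\psi_k)f_k}{E_0}. \tag{15}$$

We apply the usual averaging transformation for a subharmonic resonance [19] to all stages at once. Define

$$G(t,\psi,\tilde\psi)=\int_0^t\Big(w'(u+\psi)\,g(Nu+\tilde\psi)-Q(\psi-\tilde\psi/N)\Big)du .$$

The function $G$ is $2\pi$-periodic in $t$. It is also $C^1$, as is seen by shifting the integration variable by $\tilde\psi/N$. Put $\omega=(|\tau|\gamma\eta/E_0)^{1/2}$, and replace $A_k$ by the variable $z_k$ defined through

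$$A_k=1+\frac{\omega}{\tau}z_k+\frac{\eta}{E_0}G(t_k,\psi_k,\psi_{k-1}).$$

Consider the box $\mathcal B=\{|\psi_k|+|z_k|\le r,\ 1\le k\le J\}$. On $\mathcal B$ we have $A_k=1+O(\sqrt\eta)$, so (14) gives

$$f_k=\eta\,g(Nt_k+\psi_{k-1})+O(\eta^{3/2}).$$

The second equation in (15) becomes $\psi_k'=\omega z_k+O(\eta)$. In particular, the derivative of $G$ along the dynamics is $\partial_tG+O(\sqrt\eta)$. The first equation in (15) then becomes

$$z_k'=-\frac{\omega}{\gamma}\,Q(\psi_k-\psi_{k-1}/N)+O(\eta).$$

By (11) and $|\psi_{k-1}|/N\le r/3$, the system takes the form

$$(\psi_k\pm z_k)'=\pm\,\omega(\psi_k\pm z_k)+\omega R_k^\pm,\qquad |R_k^\pm|\le\tfrac23r+O(\sqrt\eta)\ \text{ on }\mathcal B. \tag{16}$$

The remainders $R_k^\pm$ are continuous in time and state. They are periodic in $t$ with period $T=2\pi N^J/\Omega$. We now fix $\eta$ so small that $|R_k^\pm|\le r$ and $\frac12\le A_k\le2$, and then fix $L$. Neither choice depends on $J$.

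Given a continuous $T$-periodic curve in $\mathcal B$, evaluate the remainders along it, and take the unique $T$-periodic solutions of the scalar linear equations (16). Each has absolute value at most $r$. Since $|\psi|+|z|=\max_\pm|\psi\pm z|$, the new curve also lies in $\mathcal B$. This map is continuous in the uniform norm, and its image is equicontinuous. Schauder's theorem gives a fixed point, and hence a periodic solution of (3).

For this solution, $\max_t|x_J|\ge cY_J$, whereas (13) gives $|\mu|\le C$. The ratio of $\max_t\mathcal E$ to the noise level is therefore at least

$$cN^{bJ/|\tau|}\ge c\exp(J). \tag{17}$$

For any $s>0$, the substitution $x(t)\mapsto s^{1/b}x(s^{\beta-1}t)$, applied also to $\mu$, preserves (3). It multiplies both $\mathcal E$ and the noise level by $s$. Thus (17) is attained at every noise level.

*Step 3: prescribing $n$ and $\lambda$.* The normalized cascade has $m=JL+1$ vertices, and its smallest positive weight is $a_*\ge\exp(-CJ)$. Suppose that $m\le n+1$.

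Divide the $n+1$ agents into $m$ classes, one for each vertex $u$ of the cascade, and place the target in the class of $u_0$. Choose the class sizes $n_u$ to differ by at most one. The smallest size $n_*$ is then at least $(n+1)/(2m)$. Join every member of class $u$ to every member of class $v$ with weight $a_{uv}n_*^2/(n_un_v)\le1$.

Give each agent the trajectory and noise of its class. Its equation (3) is $n_*^2/n_u$ times the equation of vertex $u$ in the cascade. We therefore obtain a solution with the same ratio (17).

It remains to estimate the connectivity. Let $x$ have mean zero, and put $D=\sum_{i<j}a_{ij}(x_i-x_j)^2$. Between adjacent classes, the mean of $(x_i-x_j)^2$ is at most $D/(a_*n_*^2)$. Any two classes, possibly equal, are joined by a walk of length between $1$ and $m$. Choose independent uniform members of the classes along this walk. The triangle inequality in $L^2$ bounds the mean between the end classes by $m^2D/(a_*n_*^2)$. Averaging over all ordered pairs of agents gives

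$$\frac{2\|x\|^2}{n+1}\le\frac{m^2D}{a_*n_*^2},\qquad\text{so}\qquad \Lambda\le\frac{2m^4}{a_*}\le\exp(C_2J),$$

where $C_2$ depends only on $k_1,k_2,\tau$.

Take $J=\lfloor\chi/\max\{L,C_2\}\rfloor$. If $J\ge1$, then $m\le n+1$ and $\lambda_2\ge\lambda$, and (17) proves the theorem. If $J=0$, then $\chi$ is bounded by a constant. In that case, use the complete graph with unit weights, which has $\lambda_2=n+1$, and the constant solution $x_i=-\mu_i=\varepsilon^{1/b}$ for $i\ge1$. This gives $\mathcal E=\varepsilon$, which suffices for small $c_1$. $\blacksquare$

## 5 Distance-Dependent Weights

In [1], the offsets $\mathbf P_i$ form a regular polygon of radius $\delta$. The weights are $a_{ij}=\exp(-\sigma\|\mathbf p_i-\mathbf p_j\|/R)$ within the communication range $R$, and zero beyond it. The simulations there use $\delta=100$ and $R=300$, which satisfy the geometric assumption of the next result.

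**Corollary 1.** *Assume these weights and $2\delta<R$. There are $r_1>0$ and $K$, depending only on $k_1,k_2,\tau,\sigma,\delta,R$ and not on $n$, such that (4) holds whenever $\max\{\mathcal E(0),\varepsilon\}\le r_1$. All agents then remain within range of one another.*

**Proof.** Let $\bar a_e$ be the weights in the exact formation. They define a complete graph with $\bar a_e\ge\exp(-\sigma)$, so $\Lambda\le\exp(\sigma)$. We may therefore use a constant $K_0$ in (10) that is independent of $n$.

While $\mathcal E\le r_0$, with $r_0$ small, all agents are within range and $|a_e/\bar a_e-1|\le\vartheta$. Here $\vartheta\to0$ as $r_0\to0$, uniformly in $n$.

Apply (3) at an agent with the largest $\ddot x_i$. Since all weights lie in $[\exp(-\sigma),1]$, this acceleration exceeds the mean over all agents by at most $C\exp(\sigma)(Z+\varepsilon)^\beta$. The same argument applies to the smallest acceleration. Thus $|\ddot y_e|\le C\exp(\sigma)(Z+\varepsilon)^\beta$ on every link.

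Moving the variation of the weights into $f_e$, we see that (5) holds for the constant weights $\bar a_e$, with

$$d=C\varepsilon+C(\vartheta\exp\sigma)^{1/\beta}(Z+\varepsilon).$$

For small $r_0$ we have $K_0d^q\le\frac12Z^q+CK_0\varepsilon^q$. The first term can be absorbed into the left side of (10). Step 3 of the proof of Theorem 1 then gives (4) for as long as $\mathcal E\le r_0$. Choosing $r_1<r_0/K$ ensures that this bound is never reached. $\blacksquare$

### 5.1 Discussion

The graph also affects the settling time without noise. For $n\ge2$, take a ring consisting of one link of weight $n^{-\beta}$ from the target to UAV $n$, and a path $0,1,\dots,n$ with unit weights. The errors $x_j=(j/n)x$ solve (3) if

$$(1+n^{\beta-1})\ddot x+2k_2[\dot x]^\beta+k_1(1+n^{\beta-\alpha})[x]^\alpha=0 .$$

Start from $x=1$ and $\dot x=0$, so that $\mathcal E(0)=1$. The energy $h$ of this equation satisfies $h(0)\ge cn^{\beta-\alpha}$ and $\dot h\ge-Ch^{q/2}$. The settling time is therefore at least $cn^{(\beta-\alpha)(1-\beta)/2}$. Since this ring has $\Lambda\le Cn^4$, some power of $\Lambda$ is necessary in the time bound of Theorem 1 as well. We have not determined whether the noise-free settling time can be exponential in $n$.

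Theorem 2 is a worst-case statement over graphs, noise and initial states. We do not claim that its periodic solution is attracting, or that its graphs arise from the distance model above. Our constants depend on the gains and on $\tau$, and we have not identified the optimal constant in the exponent.

## 6 Conclusion

Sharing accelerations removes the network from the error dynamics of the linear formation controller, and fractional powers bring it back. On fixed undirected graphs with weights at most one, the worst-case noise gain grows as a power of $(n+1)/\lambda_2$ until it saturates at a level exponential in $n$. This holds for every choice of positive gains and every $-\frac12<\tau<0$. Consequently, a lower bound on the algebraic connectivity guarantees an accuracy independent of the team size exactly when that bound is proportional to the number of agents.
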